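# Recursive kernel conditional density estimators under arbitrary designs and noninformative censoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $T\ge 0$ be a right-censored lifetime whose conditional density $f(t|x)$, given a covariate in $\mathbb R^d$, is Hölder smooth of a known order $s>0$ and positive at the point of interest. We construct a one-pass estimator of $f(t|x)$ which stores polylogarithmically many numbers and learns its own kernel by stochastic approximation. Covariates and censoring times may be dependent, nonstationary, or chosen in reaction to the past. We require only that censoring be noninformative given the covariate, and that individuals at risk at $t$ keep appearing near $x$. At a stopping time, the studentized estimator is asymptotically standard normal. For i.i.d. data with any law of the covariate and the censoring time, a second version is asymptotically normal at almost every $x$ and every $t$ before the end of follow-up. It reaches a prescribed accuracy with the smallest possible asymptotic sample size, constant included, over hazards that obey a known Taylor bound on a shrinking neighbourhood. This extends the central limit theorem of Slaoui and Khardani (2020), which needs i.i.d. data, independent censoring and a twice differentiable design density.

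*Key words and phrases.* Asymptotic normality, censored data, conditional density, minimax estimation, stochastic approximation.

## 1. Introduction

Individuals arrive one at a time. The $i$th has a covariate $X_i\in\mathbb R^d$, a lifetime $T_i\ge0$ and a censoring time $C_i\ge0$. We observe $X_i$, $Y_i=\min(T_i,C_i)$ and $\delta_i=\mathbb 1\{T_i\le C_i\}$. We wish to estimate the conditional density $f(t|x)$ at a given point without storing the sample.

Nonparametric regression for censored data began with Beran (1981). Nielsen (1998) and Van Keilegom and Veraverbeke (2001) proved central limit theorems for conditional hazards, and Liang and Liu (2013) treated conditional densities. Their estimators use the whole sample. Recursive kernel estimators originate with Wolverton and Wagner (1969), and Mokkadem et al. (2009) studied them as stochastic approximation algorithms.

Khardani and Semmar (2014) applied the recursive approach to censored conditional densities. Slaoui and Khardani (2020, Theorem 3.3) proved asymptotic normality for general stepsizes, with an error of order $n^{-2/(d+5)}$ at the best bandwidth. They assume i.i.d. data, a twice differentiable design density, follow-up beyond the support of $T$, and independence between $C$ and $(X,T)$. They suggest weakening the last condition to conditional independence. Their weights also involve a Kaplan–Meier estimator computed from the whole sample.

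The closest later works allow conditional independence. Aurouet and Patilea (2025) obtain uniform rates for a recursive estimator of the conditional hazard. Musta and Patilea (2026) obtain anytime-valid bands for the conditional hazard and survival functions. Both use i.i.d. data, and smooth the subdensity of uncensored observations and the at-risk function separately. Their regularity conditions therefore bear on the design and the censoring law as well as on $f$.

Our first aim is a central limit theorem in which only $f$ is regular (Theorem 3.3). It needs no independence between individuals, stationarity, mixing or design density. Our second aim is to show that, for i.i.d. data, neither recursion nor ignorance of the law of $(X,C)$ increases the asymptotic sample size needed over a local smoothness class (Theorems 3.4 and 3.5). This holds at almost every $x$ for every such law, singular ones included. Corollary 3.6 returns to the setting of Slaoui and Khardani. Our results are pointwise, and do not contain the uniform results just cited.

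Several ideas are borrowed. Soft-thresholded polynomials are the minimax regression weights of Sacks and Ylvisaker (1978). Donoho (1994) and Armstrong and Kolesár (2018) derived optimal confidence bounds from such weights for a given design. Lai and Siegmund (1983) obtained uniform normality by stopping at a fixed level of information, and Deshpande et al. (2018) used predictable weights for adaptively collected data. We use the regret inequality of Zinkevich (2003). Learning a least favourable alternative online is an idea from bandit theory (Degenne et al., 2019). Design-free results at almost every point go back to Devroye (1981).

Section 2 defines the estimators and Section 3 states the results. Section 4 contains the proofs, and Section 5 concludes.

## 2. Presentation of estimates

Let $S(u|z)$ be the conditional survival function and $\lambda(z,u)=f(u|z)/S(u|z)$ the hazard. Write $\xi=(z,u)$ and fix $\xi_0=(x,t)$ with $t>0$. Then
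$$f(t|x)=\lambda_0S_0,\qquad \lambda_0=\lambda(\xi_0),\qquad S_0=\exp\Big(-\int_0^t\lambda(x,u)\,du\Big).$$
Let $B_r$ be the closed ball with centre $x$ and radius $r$, and let $\mathcal W_r=B_r\times[t-r,t+r]$. Put $\ell=\lceil s\rceil-1$, $p=\binom{d+\ell}{d}$ and $\kappa=1/(4\sqrt p)$. Let $U(\xi)$ be the vector of monomials of degrees $1,\dots,\ell$ in $\xi-\xi_0$; it is empty if $s\le1$. For a function $\phi$, define the observable quantity
$$\langle\phi\rangle_i=\int_0^{Y_i}\phi(X_i,u)\,du .$$
Given a small bandwidth $h$, set
$$g=\log(1/h),\qquad \rho=gh,\qquad b=hg^{-(d+4)/s},\qquad k=\big\lceil g^7(\rho/b)^{2s+d+1}\big\rceil .$$

*The recursion.* A *run* is specified by a window $\mathcal W$, a level $\varepsilon>0$, a vector of functions $\Psi$ and one of two rules. With $P_\beta=\varepsilon+\beta\cdot\Psi$, its kernel $W_\beta$ vanishes outside $\mathcal W$. On $\mathcal W$ it equals
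$$P_\beta\,\mathbb 1\{|P_\beta|>\kappa\varepsilon\}\quad\text{(hard rule)},\qquad\text{or}\qquad \operatorname{sign}(P_\beta)\,(|P_\beta|-\omega)_+\quad\text{(soft rule)}.$$
Here $\omega(\xi)=L|\xi-\xi_0|^s$ for a chosen $L>0$. Starting from $\beta_1=0$, put $W_i=W_{\beta_i}$ and
$$\beta_{i+1}=\Pi\big(\beta_i-h^{-2}\langle W_i\Psi\rangle_i\big),\tag{2.1}$$
where $\Pi$ is the Euclidean projection onto $\{|\beta|\le g\}$. The run also updates the four sums
$$D_n=\sum_{i\le n}\delta_iW_i(X_i,Y_i),\quad A_n=\sum_{i\le n}\langle W_i\rangle_i,\quad V_n=\sum_{i\le n}\delta_iW_i^2(X_i,Y_i),\quad Q_n=\sum_{i\le n}\langle W_i^2\rangle_i .$$

*The hazard.* The *main run* has $\Psi=U$ and comes in two versions.

- The **hard version** uses the hard rule, the window $\mathcal W_h$, and a level $\varepsilon\le gh^s$ with $\varepsilon/h^s\to\infty$.
- The **soft version** uses the soft rule, the window $\mathcal W_\rho$, and the level $\varepsilon=Lh^s$.

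Fix $\alpha\in(0,1/2)$ and let $q=\Phi^{-1}(1-\alpha)$, where $\Phi$ is the standard normal distribution function. The main run stops at
$$N_0=\min\{n:\ Q_n^2\ge q^2V_n+1/g\}.$$

*The survival function.* Partition $[0,t)$ into half-open intervals $J_j$ with lengths in $[b/2,b]$, with $t-\rho$ among the endpoints. The $j$th *cell run* uses the hard rule, the window $B_b\times J_j$ and the level $b^s$. Its vector $\Psi$ is $U$ minus the average of $U$ over $\{x\}\times J_j$. It stops as soon as its sum $A$ is at least $b^{1-s}$. Let $D^{(j)}$ be the final value of its sum $D$.

The cell runs are divided evenly among $k$ queues. Each queue executes its runs one after another, and each observation is passed to the main run and to the current run of every queue. Define
$$\widehat S=\exp\Big(-b^{s-1}\sum_j|J_j|D^{(j)}\Big),\qquad \widehat f_n=\widehat S\,\frac{D_n}{A_n},\qquad \widehat\sigma_n=\widehat S\,\frac{\sqrt{V_n}}{A_n},\tag{2.2}$$
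where $D_n,A_n,V_n$ belong to the main run. We write $\widehat f=\widehat f_{N_0}$ and $\widehat\sigma=\widehat\sigma_{N_0}$. Let $N$ be the number of observations read when all runs have stopped. The events on which these quantities are undefined will have probability tending to zero.

*Remark 2.1.* Recursion (2.1) changes the kernel so that its moments against the observed exposure nearly cancel. Neither the design nor the censoring law is estimated. The kernel $W_i$ is fixed before individual $i$ is seen, so the noise is a martingale in the order of arrival.

## 3. Assumptions and main results

For i.i.d. data, let $\mu$ be the law of $X$ and let $\overline G(u|z)=\mathbb P(C\ge u|X=z)$.

**Definition 3.1.** The point $(x,t)$ is *admissible* if $x\in\operatorname{supp}\mu$ and there are $\tau>t$, $c>0$ and $r_1\in(0,1)$ such that
$$\int_{B_r}(|\pi(z)|-a)_+^2\,\overline G(\tau|z)\,\mu(dz)\ \ge\ c\,\big(|\pi(x)|-2\sqrt p\,a\big)_+^2\,\frac{(r/r')^d\mu(B_{r'})}{\log^3(1/r)}\tag{3.1}$$
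for all $0<r\le r'\le r_1$, all $a\ge0$ and all polynomials $\pi$ of degree at most $\ell$.

We say that a function is $C^s$ if it has $\ell$ derivatives and those of order $\ell$ are Hölder with exponent $s-\ell$. We use the following assumptions.

**A1:** The observations are adapted to a filtration $(\mathcal F_i)$. Given $\mathcal F_{i-1}$, $X_i$ and $C_i$, the lifetime $T_i$ has density $f(\cdot|X_i)$.

**A2:** The hazard is $C^s$ on $B_{r_0}\times[0,t+r_0]$ for some $r_0>0$, and $\lambda_0>0$.

**A3:** Almost surely, for every $r>0$, infinitely many $i$ satisfy $X_i\in B_r$ and $Y_i\ge t$.

**A4:** The triples $(X_i,T_i,C_i)$ are i.i.d., $(\mathcal F_i)$ is generated by the observations, and $(x,t)$ is admissible for the fixed law of $(X,C)$.

*Discussion of the assumptions.*

- A1 lets $(X_i,C_i)$ depend on the past in any way. For i.i.d. data it is conditional independence of $T$ and $C$ given $X$.
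- A2 holds if $f$ is $C^s$ on such a set and $f(t|x)>0$.
- A3 imposes no frequency of visits. It follows from A1, A2 and A4.
- For nonnegative lifetimes, the hypotheses of Slaoui and Khardani imply A1–A4 with $s=2$ wherever the joint density of $(X,T)$ is positive.

Our first result shows that admissibility does not restrict the law of $(X,C)$.

**Proposition 3.2.**

(1) *For every law of $(X,C)$ and $\mu$-almost every $x$, the point $(x,t)$ is admissible for all $t>0$ with $\mathbb P(C>t|X=x)>0$.*

(2) *Suppose that, near $x$, $X$ has a bounded density $f_X$ and $f_X\overline G(\tau|\cdot)$ is bounded away from zero for some $\tau>t$. Then (3.1) holds without the logarithm.*

Let $\mathcal H_h(L,M)$ be the class of hazards which have $C^s$ norm at most $M$ on $B_\rho\times[0,t-\rho)$, have $1/M\le\lambda_0\le M$, and satisfy
$$|\lambda(\xi)-\lambda_0-\theta\cdot U(\xi)|\le L|\xi-\xi_0|^s\quad\text{on }\mathcal W_\rho,\quad\text{for some }|\theta|\le g.\tag{3.2}$$
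Under A2, $\lambda\in\mathcal H_h(L',M)$ for some $L',M$ and all small $h$. The estimator does not use $M$. Put $\varepsilon^+=(1+g^{-d-3})Lh^s$. Limits are taken as $h\to0$.

**Theorem 3.3** (Arbitrary streams). *Assume A1 and A3. The law of the stream may depend on $h$.*

(1) *Under A2, the hard version satisfies $\mathbb P(N<\infty)\to1$ and*
$$\frac{\widehat f-f(t|x)}{\widehat\sigma}\xrightarrow{\mathcal D}\mathcal N(0,1).$$
*Both $\widehat\sigma/\varepsilon$ and $\varepsilon/\widehat\sigma$ are bounded in probability.*

(2) *If $\lambda\in\mathcal H_h(L,M)$, possibly depending on $h$, the soft version satisfies $\mathbb P(N<\infty)\to1$ and, for either sign,*
$$\limsup\ \mathbb P\big(\pm(\widehat f-f(t|x))>\varepsilon^+S_0\big)\le\alpha.\tag{3.3}$$
*The same holds with $\widehat S$ in place of $S_0$.*

Since the stream may change with $h$, these conclusions are uniform over all streams satisfying A1 and A3.

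Under A4, let $\nu(dz,du)=S(u|z)\overline G(u|z)\mu(dz)\,du$, so that $\mathbb E\langle\phi\rangle_i=\int\phi\,d\nu$. For the soft version, let $\beta^*$ minimize $\int W_\beta^2d\nu$ over $|\beta|\le g$, and let $W^*=W_{\beta^*}$. Define
$$I_h=\int W^{*2}d\nu,\qquad n_h=\frac{q^2\lambda_0}{I_h},\qquad \Delta_h=\frac{\int W^*(\lambda-\lambda_0)\,d\nu}{\int W^*d\nu}.$$

**Theorem 3.4** (I.i.d. data with an arbitrary design). *Assume A1 and A4.*

(1) *Under A2, the hard version has $N=O_{\mathbb P}\big(g^3/(\varepsilon^2h\,\mu(B_h))\big)$. In the case of Proposition 3.2(2), the factor $g^3$ can be omitted.*

(2) *Let $\lambda\in\mathcal H_h(L',M)$, possibly depending on $h$, for any fixed $L',M$. Then $\Delta_h=O(h^s)$ and, for some constants $c,K>0$,*
$$c\le n_h\,h^{2s+1}\mu(B_h)\le Kg^3.\tag{3.4}$$
*The soft version satisfies $N/n_h\xrightarrow{\mathbb P}1$ and*
$$\frac{\widehat f_n-f(t|x)-S_0\Delta_h}{\widehat\sigma_n}\xrightarrow{\mathcal D}\mathcal N(0,1).\tag{3.5}$$
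*Here $n=N_0$, or $n$ is deterministic with $n/n_h$ bounded away from $0$ and $\infty$. In both cases the cell runs have stopped by time $n$ with probability tending to one.*

If $\mu(B_h)=h^{d_0+o(1)}$, then (3.4) gives the accuracy $n_h^{-s/(2s+d_0+1)+o(1)}$. The local dimension $d_0$ need not be known. The next theorem shows that $n_h$ cannot be reduced.

**Theorem 3.5** (Optimality). *Assume A1, A2 and A4. The estimators considered here may store the sample and know the law of $(X,C)$.*

(1) *There are $M$ and hazards $\lambda^\pm\in\mathcal H_h(L,M)$, tending uniformly to $\lambda$, with the following properties. Under both, the soft version has $N/n_h\xrightarrow{\mathbb P}1$. For every $\eta\in(0,1)$, every estimator $\widetilde f$ based on at most $(1-\eta)n_h$ observations satisfies*
$$\liminf\ \max_\pm\ \mathbb P^\pm\big(\mp(\widetilde f-f^\pm(t|x))>\varepsilon^+S_0^\pm\big)>\alpha,$$
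*where the superscripts refer to $\lambda^\pm$.*

(2) *There are $c>0$ and a fixed $C^s$ ball on which no estimator based on at most $cn_h/g^3$ observations satisfies (3.3) uniformly.*

Finally, we define an estimator which is available at every sample size and needs no horizon. Let $s=2$ and $c_0>0$. For each sufficiently large $j$, start a copy of the soft version with bandwidth $e^{-\sqrt j}$ at observation $\lceil e^{\sqrt j}\rceil$, and never stop its main run. At time $n$, let $\check f_n$ be the estimate (2.2) from the first copy whose bandwidth is at most $h_n=(c_0/n)^{1/(d+5)}$.

**Corollary 3.6.** *Assume A1, A2 and A4 with $s=2$, and let $\lambda$ be twice continuously differentiable near $\xi_0$. Suppose that $X$ has a density $f_X$ near $x$, and that $\xi_0$ is a Lebesgue point of $f_X(z)\overline G(u|z)$ at which this function is positive. Then, as $n\to\infty$,*
$$\sqrt{nh_n^{d+1}}\,\big(\check f_n-f(t|x)\big)\xrightarrow{\mathcal D}\mathcal N\left(\frac{\sqrt{c_0}\,S_0\nabla^2\lambda(\xi_0)}{2(d+5)},\ \frac{2(d+3)}{(d+5)v_{d+1}}\,\frac{f(t|x)}{f_X(x)\overline G(t|x)}\right),$$
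*where $\nabla^2$ is the Laplacian and $v_{d+1}$ is the volume of the unit ball of $\mathbb R^{d+1}$.*

*Remark 3.7.* This is the counterpart of part (1) of Slaoui and Khardani's theorem at its optimal rate. When $X$ has a density, the conditions on $(X,C)$ hold at almost every point where $f_X\overline G>0$. No derivative of $f_X$ or $\overline G$ enters the limit. We do not treat the oversmoothed regime of their part (2).

**3.1. Computational cost.** A run stores a fixed number of reals, and each update takes a fixed number of one-dimensional integrals. At most $k+1$ runs are active at a time, and finished cell runs are added into a single sum. Storage and the number of integrals per observation are therefore bounded by a power of $\log(1/h)$. For $\check f_n$, at most $\log^2n$ copies have started by time $n$, so the cost is bounded by a power of $\log n$. We have not optimized these powers.

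## 4. Proof

Throughout, $h$ is small and $c,K$ are positive constants which do not depend on $h$. A quantity is *negligible* if it is $O_{\mathbb P}(h^c)$ for some $c>0$. It remains so after multiplication by any power of $g$.

In the lemmas we assume A1 and $\lambda\in\mathcal H_h(L',M)$. Then $\lambda$ is bounded on $B_\rho\times[0,t+\rho]$, we have $|\lambda-\lambda_0|\le K(g\rho+\rho^s)$ on $\mathcal W_\rho$, and A4 implies A3.

We use two standard facts. Let $\phi$ be a bounded $\mathcal F_{i-1}$-measurable function supported in $B_\rho\times[0,t+\rho]$, and put $m_i(\phi)=\delta_i\phi(X_i,Y_i)-\langle\phi\lambda\rangle_i$. Given $\mathcal F_{i-1},X_i,C_i$, this is an integral against a compensated counting process (Fleming and Harrington, 1991, Chapters 1–2). Hence
$$\mathbb E[m_i(\phi)|\mathcal F_{i-1}]=0,\qquad \mathbb E[m_i(\phi)^2|\mathcal F_{i-1}]=\mathbb E[\langle\phi^2\lambda\rangle_i|\mathcal F_{i-1}].\tag{4.1}$$
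Next, if $0\le\chi_i\le a$ are adapted and $N'$ is a stopping time, Doob's inequality gives
$$\mathbb E\sup_{n\le N'}\Big(\sum_{i\le n}\big(\chi_i-\mathbb E[\chi_i|\mathcal F_{i-1}]\big)\Big)^2\le4a\,\mathbb E\sum_{i\le N'}\chi_i.\tag{4.2}$$

For any run, put
$$\zeta_i=\langle W_i\Psi\rangle_i,\qquad H_n=\sum_{i\le n}\zeta_i,\qquad Z_n=\sum_{i\le n}m_i(W_i).$$
Let $\Omega_n=\sum_{i\le n}\langle\omega|W_i|\rangle_i$ for the soft rule and $\Omega_n=0$ for the hard rule. If $\lambda=\lambda_*+\theta\cdot\Psi+R$ on the window, with $\lambda_*$ constant, then
$$D_n-\lambda_*A_n=Z_n+\theta\cdot H_n+\sum_{i\le n}\langle W_iR\rangle_i.\tag{4.3}$$

**Lemma 4.1.** *Let $\mathcal E_n=g^2h^2+Khg^3Q_n$, for a suitable $K$. In every run, for all data, all $n$ and all $|\beta|\le g$,*
$$\sum_{i\le n}\zeta_i\cdot(\beta_i-\beta)\le\mathcal E_n,\tag{4.4}$$
$$Q_n+\Omega_n+g|H_n|\le\varepsilon A_n+\mathcal E_n.\tag{4.5}$$
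*Under A3, $Q_n\to\infty$ almost surely if the run is not stopped.*

**Lemma 4.2.** *Assume A3 and consider either main run. Fix $K_0>q^2M+1$ and let $N_*=\min\{n:Q_n\ge K_0\}$. Then $\mathbb P(N_0\le N_*)\to1$ and $Q_{N_0}=q^2\lambda_0+o_{\mathbb P}(1)$.*

*Moreover, let $n$ be a stopping time with $Q_n=a_h+o_{\mathbb P}(1)$, where $a_h$ is deterministic and bounded away from $0$ and $\infty$. Then $V_n=\lambda_0a_h+o_{\mathbb P}(1)$ and $Z_n/\sqrt{V_n}\xrightarrow{\mathcal D}\mathcal N(0,1)$.*

**Lemma 4.3.** *Under A3, all cell runs stop almost surely, each has $Q\le3b$ throughout, and $\widehat S-S_0=O_{\mathbb P}(b^s)$.*

**Lemma 4.4.** *Assume A4. Let $b\le r\le r'\le\rho$, let $J\subset[0,t+\rho]$ be an interval, and let $P$ be a polynomial of degree at most $\ell$ with $\sup_J|P(x,\cdot)|\ge a$. Then*
$$\int_{B_r\times J}(|P|-\kappa a)_+^2\,d\nu\ge c\,a^2|J|\,(r/r')^d\mu(B_{r'})\,g^{-3}.\tag{4.6}$$
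*With probability tending to one, all cell runs stop within $n_h'=\lceil g^{-3}h^{-2s-1}/\mu(B_\rho)\rceil$ observations. For the soft version, (3.4) holds and*
$$\varepsilon^2\nu(\mathcal W_\rho)\le Kg^{d+4}I_h.\tag{4.7}$$

**Lemma 4.5.** *Assume A4 and consider the soft main run, without stopping. Put $\overline A_n=n\int W^*d\nu$ and fix $K_0$. Uniformly in $n\le K_0/I_h$, the quantities*
$$Q_n-nI_h,\qquad \varepsilon(A_n-\overline A_n),\qquad D_n-(\lambda_0+\Delta_h)A_n-Z_n$$
*are negligible, and $nI_h\le\varepsilon\overline A_n\le Kg^{(d+4)/2}$. Also $|\Delta_h|\le K\varepsilon$.*

### 4.1. Proof of Lemma 4.1

Projection onto a convex set is nonexpansive, so
$$|\beta_{i+1}-\beta|^2\le|\beta_i-\beta|^2-2h^{-2}\zeta_i\cdot(\beta_i-\beta)+h^{-4}|\zeta_i|^2.$$
Each window has length at most $2\rho$ in time, and $|\Psi|\le K\rho$ on it. By Cauchy–Schwarz, $|\zeta_i|^2\le K\rho^3\langle W_i^2\rangle_i$. Summation gives (4.4).

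The product $W_\beta P_\beta$ equals $W_\beta^2$ for the hard rule and $W_\beta^2+\omega|W_\beta|$ for the soft rule. Therefore
$$\sum_{i\le n}\zeta_i\cdot\beta_i=Q_n+\Omega_n-\varepsilon A_n.\tag{4.8}$$
Maximizing the left side of (4.4) over $\beta$ now gives (4.5).

Finally, fix $h$, and let $\vartheta$ be the threshold of the run, either $\kappa\varepsilon$ or $\omega$. Let $J$ be the part of its time window inside $[0,t]$. The integral $\int_J(|P_\beta|-\vartheta)_+^2(z,u)\,du$ is continuous in $(\beta,z)$. It is positive at $z=x$, because $P_\beta(\xi_0)=\varepsilon$ in a main run, and $P_\beta(x,\cdot)$ has average $\varepsilon$ in a cell run. By compactness it is bounded away from zero for $|\beta|\le g$ and $z$ near $x$. Since $|W_\beta|\ge(|P_\beta|-\vartheta)_+$ on the window, A3 gives $Q_n\to\infty$. ∎

### 4.2. Proof of Lemma 4.2

The time $N_*$ is finite by Lemma 4.1. All kernels are bounded by $w=\varepsilon+Kg\rho=O(h^c)$. By (4.1), the predictable variation $\Sigma_n$ of $Z_n$ is the compensator of both $V_n$ and $\sum_{i\le n}\langle W_i^2\lambda\rangle_i$. These two sums have increments in $[0,Kw^2]$, and their common expectation at $N_*$ is bounded.

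By (4.2), both are within $O_{\mathbb P}(w)$ of $\Sigma_n$, uniformly in $n\le N_*$. Since $\lambda-\lambda_0=O(h^c)$ on the window, $V_n-\lambda_0Q_n$ and $\Sigma_n-\lambda_0Q_n$ are negligible, uniformly in $n\le N_*$.

Hence, with probability tending to one, the stopping condition fails while $Q_n\le q^2\lambda_0$, and holds for every $n\le N_*$ with $Q_n\ge q^2\lambda_0+K/g$. The increments of $Q$ tend to zero uniformly, so the claims on $N_0$ follow.

For the last claim, take $K_0>\sup a_h+1$. The martingale stopped at $n\wedge N_*$ has increments bounded by $Kw\to0$ and total predictable variation $\lambda_0a_h+o_{\mathbb P}(1)$. The martingale central limit theorem (Billingsley, 1995, Theorem 35.12) shows that its final value, divided by $\sqrt{\lambda_0a_h}$, tends to $\mathcal N(0,1)$. Since $\mathbb P(n\le N_*)\to1$, the claim follows. ∎

### 4.3. Proof of Lemma 4.3

By Lemma 4.1, $A_n\to\infty$ in a cell run that is never stopped. Hence every cell run stops. One observation changes $A$ by at most $b(b^s+Kgb)$, so the final value satisfies $0\le b^{s-1}A-1\le b^s$. In particular $b^sA\le2b$ throughout. As $g^2h^2=o(b)$, (4.5) gives $Q+g|H|\le3b$. The hard rule gives $|W_i|\le W_i^2/(\kappa b^s)$, and so
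$$b^{s-1}\sum_i\langle|W_i|\rangle_i\le3/\kappa.$$

On the $j$th window, write $\lambda=\lambda_*+\theta\cdot\Psi+R$ with $|\lambda_*|\le K$, $|\theta|\le g$ and $|R|\le e_j$. To the left of $t-\rho$, Taylor's formula allows $e_j=Kb^s$. To the right, (3.2) allows $e_j=K\rho^s$. The average $\overline\lambda_j$ of $\lambda(x,\cdot)$ over $J_j$ is within $e_j$ of $\lambda_*$. With $Z^{(j)}$ the final value of $Z$, (4.3) yields
$$\big|b^{s-1}D^{(j)}-\overline\lambda_j-b^{s-1}Z^{(j)}\big|\le K(b^s+e_j).$$
Moreover, $\sum_j|J_j|e_j\le K(b^s+\rho^{s+1})\le Kb^s$.

The windows are disjoint, and whether a run is active at step $i$ is determined by $\mathcal F_{i-1}$. There are at most $K/b$ cells, so (4.1) gives
$$\mathbb E\Big(b^{s-1}\sum_j|J_j|Z^{(j)}\Big)^2\le K\sum_jb^{2s}\cdot3b\le Kb^{2s}.$$
Thus $\log\widehat S-\log S_0=O_{\mathbb P}(b^s)$. ∎

### 4.4. Proof of Lemma 4.4

On $B_\rho\times[0,t+\rho]$ we have $\nu(dz,du)\ge c\,\overline G(\tau|z)\mu(dz)\,du$. By Markov's inequality for polynomials, $|P(x,u)|\ge3a/4$ on a subinterval of $J$ of length $c|J|$. Apply (3.1) to $P(\cdot,u)$ for each such $u$, noting that $2\sqrt p\,\kappa a=a/2$. This proves (4.6).

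While a queue is unfinished, (4.6) shows that the conditional mean of its next increment of $Q$ is at least
$$I'=c\,b^{2s+1}(b/\rho)^d\mu(B_\rho)g^{-3}.$$
The choice of $k$ gives $n_h'I'\ge cg/k$. A queue contains at most $K/(bk)$ runs, so its increments sum to at most $K/k$ by Lemma 4.3. Each increment is at most $b$.

If the queue is unfinished at time $n_h'$, the compensator therefore exceeds the sum by more than $1/k$. By (4.2), this has probability at most $Kbk$. A union bound over the queues gives $Kbk^2\to0$.

For the soft version, the choice $\beta=0$ gives $I_h\le2\varepsilon^2h\mu(B_h)$. For $r=\kappa^{1/s}h/2$ we have $\omega\le\kappa\varepsilon$ on $\mathcal W_r$. Applying (4.6) with $r'=h$ and with $r'=\rho$, we get
$$I_h\ge c\,\varepsilon^2h\,\mu(B_h)g^{-3},\qquad I_h\ge c\,\varepsilon^2h\,\mu(B_\rho)g^{-d-3}.$$
The first bound completes (3.4). The second gives (4.7), since $\nu(\mathcal W_\rho)\le2\rho\mu(B_\rho)$. ∎

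### 4.5. Proof of Lemma 4.5

Put $\overline H_n=n\int W^*U\,d\nu$ and $\overline\Omega_n=n\int\omega|W^*|\,d\nu$. The convex function $\frac12\int W_\beta^2d\nu$ has gradient $\int W_\beta U\,d\nu$. Optimality of $\beta^*$ gives $\overline H_n\cdot(\beta-\beta^*)\ge0$ for all $|\beta|\le g$, that is, $\overline H_n\cdot\beta^*=-g|\overline H_n|$. As in (4.8), it follows that
$$\varepsilon\overline A_n=nI_h+\overline\Omega_n+g|\overline H_n|.\tag{4.9}$$
This gives the lower bound on $\varepsilon\overline A_n$. The upper bound follows from Cauchy–Schwarz and (4.7). Write $\lambda=\lambda_0+\theta\cdot U+R$ as in (3.2). Then
$$|\Delta_h|\overline A_n\le g|\overline H_n|+(L'/L)\overline\Omega_n\le K\varepsilon\overline A_n.$$

*Step 1: the kernels approach $W^*$.* Let $\zeta_i^*=\langle W^*U\rangle_i$ and $\bar n=\lfloor K_0/I_h\rfloor$. Soft thresholding is nondecreasing and 1-Lipschitz, so
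$$\langle(W_i-W^*)^2\rangle_i\le(\zeta_i-\zeta_i^*)\cdot(\beta_i-\beta^*).\tag{4.10}$$
By optimality, $\zeta_i^*\cdot(\beta_i-\beta^*)$ has nonnegative conditional mean. Let $\Xi=\sum_{i\le\bar n}\langle(W_i-W^*)^2\rangle_i$. From (4.4) and (4.10),
$$\mathbb E\,\Xi\le g^2h^2+Khg^3\,\mathbb EQ_{\bar n}\le g^2h^2+Khg^3(2K_0+2\,\mathbb E\,\Xi).$$
Hence $\mathbb E\,\Xi\le Khg^3$, and $\mathcal E_{\bar n}$ is negligible.

*Step 2: the scalar sums.* The square roots of $Q_n$ and $\sum_{i\le n}\langle W^{*2}\rangle_i$ differ by at most $\sqrt\Xi$. Together with (4.2), this shows that $Q_n-nI_h$ is uniformly negligible.

Let $\phi$ be one of $\varepsilon,\omega,R$, so that $|\phi|\le K\rho^s$ on $\mathcal W_\rho$. Then
$$\sum_{i\le\bar n}\langle|W_i-W^*|\,|\phi|\rangle_i\le K\sqrt\Xi\,\Big(\rho^{2s}\sum_{i\le\bar n}\langle\mathbb 1_{\mathcal W_\rho}\rangle_i\Big)^{1/2}.$$
This is negligible, because by (4.7) the bracket has mean at most $Kg^{2s+d+4}$. The i.i.d. sums of $\langle W^*\phi\rangle_i$ and of $\langle|W^*|\phi\rangle_i$ up to $\bar n$ have variance at most $K\bar n\rho^{2s+1}I_h$. By Doob's inequality, the following are uniformly negligible:
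$$\varepsilon(A_n-\overline A_n),\qquad \Omega_n-\overline\Omega_n,\qquad \sum_{i\le n}\langle W_iR\rangle_i-n\int W^*R\,d\nu .$$

*Step 3: the vector $H_n$.* By Step 2, (4.8) and (4.9), $\sum_{i\le n}\zeta_i\cdot\beta_i+g|\overline H_n|$ is uniformly negligible. The sum $\sum_{i\le n}\zeta_i^*\cdot(\beta_i-\beta^*)$ has a nonnegative compensator, and its martingale part has variance at most $Kg^2\rho^3\bar nI_h$. By (4.10), $\sum_{i\le n}\zeta_i\cdot(\beta_i-\beta^*)$ is thus bounded below by a negligible quantity.

Combining these facts with (4.4), we find a negligible $e\ge0$ such that, for all $n\le\bar n$,
$$|H_n|\le|\overline H_n|+e,\qquad H_n\cdot\beta^*\le-g|\overline H_n|+ge.$$
If $\overline H_n\ne0$, then $\beta^*=-g\overline H_n/|\overline H_n|$. So in all cases $H_n\cdot\overline H_n\ge|\overline H_n|^2-e|\overline H_n|$, and
$$|H_n-\overline H_n|^2\le4e|\overline H_n|+e^2.$$
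This is negligible, since (4.9) bounds $|\overline H_n|$ by a power of $g$.

Now (4.3) shows that $D_n-\lambda_0A_n-Z_n-\Delta_h\overline A_n$ is uniformly negligible. So is $\Delta_h(A_n-\overline A_n)$, and the lemma follows. ∎

### 4.6. Proof of Proposition 3.2

(1) Fix a rational $\tau$ and let $\mu'=\overline G(\tau|\cdot)\mu$. Take integers $j\ge1$ and $0\le j'\le j$. For a dyadic cube $\Gamma$ of side $2^{-j}$, let $\widetilde\Gamma$ be its closed $2^{-j'}$-neighbourhood, and put
$$\gamma_\Gamma=j^{-3}2^{(j'-j)d}\mu(\widetilde\Gamma).$$
Let $E_\Gamma$ be the set of $y\in\Gamma$ for which some polynomial $\pi$ of degree at most $\ell$ satisfies
$$\pi(y)=1,\qquad\int_\Gamma\Big(|\pi|-\frac1{2\sqrt p}\Big)_+^2d\mu'<\gamma_\Gamma .$$
This set is relatively open in $\Gamma$. We claim that $m=\mu'(E_\Gamma)$ is at most $4p\gamma_\Gamma$.

Suppose $m>0$. Choose an orthonormal basis $(\pi_l)$ of the polynomials of degree at most $\ell$ in $L^2(\mu'|_{E_\Gamma})$. It has at most $p$ elements. The polynomials of norm zero form a finite-dimensional space, so they all vanish at $\mu'$-almost every point of $E_\Gamma$. By averaging, one such point $y$ has $\sum_l\pi_l(y)^2\le p/m$. For the polynomial attached to $y$, Cauchy–Schwarz gives
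$$1\le\frac pm\int_{E_\Gamma}\pi^2d\mu'\le\frac pm\Big(\frac m{2p}+2\gamma_\Gamma\Big),$$
which proves the claim.

Each point belongs to at most $K2^{(j-j')d}$ of the sets $\widetilde\Gamma$. Summing over $\Gamma$ and then over $j'$, the union of the sets $E_\Gamma$ at level $j$ has $\mu'$-measure at most $Kj^{-2}$. By the Borel–Cantelli lemma, $\mu'$-almost every $x$ avoids these unions for all large $j$.

For such an $x$ and small $r\le r'$, take the smallest $j$ with $\sqrt d\,2^{-j}\le r$ and the largest $j'$ with $2^{-j'}\ge r'$. The cube containing $x$ satisfies $\Gamma\subset B_r$ and $\widetilde\Gamma\supset B_{r'}$. If $|\pi(x)|>2\sqrt p\,a$, we apply $x\notin E_\Gamma$ to $\pi/\pi(x)$. The left side of (3.1) is then at least $\pi(x)^2\gamma_\Gamma$, which gives (3.1). Otherwise (3.1) is trivial.

It remains to take the union of the null sets over rational $\tau$. If $\mathbb P(C>t|X=x)>0$, then $\overline G(\tau|x)>0$ for some rational $\tau>t$.

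(2) By scaling and equivalence of norms on polynomials, $|\pi|\ge\frac12\sup_{B_r}|\pi|$ on a subset of $B_r$ of volume $cr^d$. On this subset $(|\pi|-a)_+\ge\frac12(|\pi(x)|-2a)_+$. Since $(r/r')^d\mu(B_{r'})\le Kr^d$, the result follows. ∎

### 4.7. Proof of Theorem 3.3

Lemmas 4.2 and 4.3 give $\mathbb P(N<\infty)\to1$. We evaluate the main run at $N_0$, omit the index, and put $\widehat\lambda=D/A$. By Lemma 4.2 and (4.5), $\mathcal E=o_{\mathbb P}(1)$ and $\varepsilon A\ge q^2\lambda_0-o_{\mathbb P}(1)$.

(1) The hard rule gives $\sum_i\langle|W_i|\rangle_i\le Q/(\kappa\varepsilon)$. Hence $\varepsilon A=O_{\mathbb P}(1)$, and the claim on $\widehat\sigma$ follows. By (4.5), $|H|=O_{\mathbb P}(1/g)$. Under A2, Taylor's formula allows $|\theta|\le K$ and $|R|\le Kh^s$ in (4.3). Thus
$$A(\widehat\lambda-\lambda_0)=Z+O_{\mathbb P}(1/g+h^s/\varepsilon)=Z+o_{\mathbb P}(1).$$
Since $\widehat f-f(t|x)=\widehat S(\widehat\lambda-\lambda_0)+\lambda_0(\widehat S-S_0)$, Lemma 4.3 gives
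$$\frac{\widehat f-f(t|x)}{\widehat\sigma}=\frac Z{\sqrt V}+o_{\mathbb P}(1)+O_{\mathbb P}(b^s/\varepsilon).$$
Lemma 4.2 concludes.

(2) Now $|\theta|\le g$ and $|R|\le\omega$. By (4.3) and (4.5),
$$|A(\widehat\lambda-\lambda_0)-Z|\le g|H|+\Omega\le\varepsilon A-Q+\mathcal E.$$
So, when $A>0$, the event $\pm(\widehat\lambda-\lambda_0)>\varepsilon$ implies $\pm Z>Q-\mathcal E$. The latter has limiting probability $\alpha$, because $(Q-\mathcal E)/\sqrt V\to q$ in probability. The same display gives $\widehat\lambda=O_{\mathbb P}(1)$. Therefore
$$\widehat f-f(t|x)=S_0(\widehat\lambda-\lambda_0)+O_{\mathbb P}(b^s).$$
Since $b^s=o(\varepsilon^+-\varepsilon)$, we obtain (3.3), with either $S_0$ or $\widehat S$. ∎

### 4.8. Proof of Theorem 3.4

(1) By (4.6), each increment of $Q$ in the main run has conditional mean at least $I''=c\,\varepsilon^2h\mu(B_h)g^{-3}$. Hence $I''\,\mathbb EN_*\le\mathbb EQ_{N_*}\le K_0+1$, and $N_0=O_{\mathbb P}(1/I'')$ by Lemma 4.2. Since $\varepsilon\le gh^s$, we also have $n_h'=o\big(1/(\varepsilon^2h\mu(B_h))\big)$, so Lemma 4.4 controls the cell runs. In the case of Proposition 3.2(2), (4.6) holds without $g^{-3}$.

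(2) The bounds on $n_h$ and $\Delta_h$ are in Lemmas 4.4 and 4.5. We have $Q_n=nI_h+o_{\mathbb P}(1)$ uniformly in $n\le K_0/I_h$, and $Q_{N_0}=q^2\lambda_0+o_{\mathbb P}(1)$. As $Q$ is nondecreasing, $N_0/n_h\to1$ in probability. By (3.4), $n_h'=o(n_h)$. So the cell runs stop in time, and $N/n_h\to1$ in probability.

For either choice of $n$, Lemmas 4.2, 4.3 and 4.5 give
$$\frac{\widehat f_n-f(t|x)-S_0\Delta_h}{\widehat\sigma_n}=\frac{D_n-(\lambda_0+\Delta_h)A_n}{\sqrt{V_n}}+O_{\mathbb P}(b^sA_n)=\frac{Z_n}{\sqrt{V_n}}+o_{\mathbb P}(1),$$
because $b^sA_n=O_{\mathbb P}(g^{-(d+4)/2})$. Lemma 4.2 yields (3.5). ∎

### 4.9. Proof of Theorem 3.5

(1) Put $e=\varepsilon^+-\varepsilon=g^{-d-3}\varepsilon$. Let $W^\circ$ be the soft kernel obtained from $P_{\beta^*}+2e$ in place of $P_{\beta^*}$. Define $\lambda^\pm=\lambda_0\pm W^\circ$ on $\mathcal W_\rho$ and $\lambda^\pm=\lambda$ elsewhere.

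Soft thresholding moves a value by at most $\omega$, so $\lambda^\pm\in\mathcal H_h(L,M)$ for a suitable $M$. These hazards tend uniformly to $\lambda$. Hence their measures $\nu^\pm$ satisfy $d\nu^\pm/d\nu=1+o(1)$ uniformly. Their values of $n_h$ are thus asymptotically equivalent to that of $\lambda$, and Theorem 3.4 gives the claim on $N$. By (4.7),
$$\int(W^\circ-W^*)^2d\nu\le4e^2\nu(\mathcal W_\rho)=o(I_h),\qquad\text{so}\qquad\int W^{\circ2}d\nu^\pm\sim I_h.$$

We next separate the two densities. Let $a=\sup_{|u-t|\le\rho}|P_{\beta^*}(x,u)|$. If $\kappa a\ge L(2\rho)^s$, then (4.6) gives $I_h\ge ca^2\rho\mu(B_\rho)g^{-3}$. Comparison with $I_h\le2\varepsilon^2h\mu(B_h)$ yields $a\le Kg\varepsilon$. Otherwise $a\le Kg^s\varepsilon$. In both cases $\int|W^\circ(x,u)|\,du=o(e)$, and so $S_0^+-S_0^-=o(e)$. Since $f^\pm(t|x)=(\lambda_0\pm(\varepsilon^++e))S_0^\pm$, for small $h$ we have
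$$f^+(t|x)-\varepsilon^+S_0^+>f^-(t|x)+\varepsilon^+S_0^-.$$
Comparing $\widetilde f$ with a number between these two values defines a test of $\lambda^+$ against $\lambda^-$. Its error probabilities are at most the two probabilities in the statement.

We may take $n=\lfloor(1-\eta)n_h\rfloor$. Put $\phi=\log(\lambda^+/\lambda^-)$ on $\mathcal W_\rho$ and $\phi=0$ elsewhere, so that $\phi=2W^\circ/\lambda_0+O(|W^\circ|^3)$. Under $\mathbb P^\pm$, the log-likelihood ratio is
$$\sum_{i\le n}\big(\delta_i\phi(X_i,Y_i)-2\langle W^\circ\rangle_i\big)=\sum_{i\le n}m_i(\phi)\pm\frac{2+o(1)}{\lambda_0}\sum_{i\le n}\langle W^{\circ2}\rangle_i .$$
The variables $m_i(\phi)$ are i.i.d., centred and uniformly small. By (4.1), (4.2) and Lindeberg's theorem, the log-likelihood ratio tends to $\mathcal N(\pm2q_\eta^2,4q_\eta^2)$, where $q_\eta=q\sqrt{1-\eta}$. By the Neyman–Pearson lemma, the two error probabilities of any test sum to at least $2\Phi(-q_\eta)-o(1)$. As $\Phi(-q_\eta)>\alpha$, part (1) follows.

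(2) Take a smooth function $0\le\psi\le1$ supported in the unit ball, with $\psi(0)=1$. Let $\lambda'=\lambda+3\varepsilon\psi((\xi-\xi_0)/h)$. The hazards $\lambda$ and $\lambda'$ lie in a fixed $C^s$ ball. Their densities at $\xi_0$ differ by $(3+o(1))\varepsilon S_0$, so an estimator again defines a test. The Kullback–Leibler divergence per observation is
$$\int\big(\lambda\log(\lambda/\lambda')-\lambda+\lambda'\big)\,d\nu\le K\varepsilon^2h\mu(B_h).$$
If $n\le cn_h/g^3$ with $c$ small, then (3.4) and Pinsker's inequality bound the total variation distance by $1/2-\alpha$. One of the two errors is then at least $1/4+\alpha/2>\alpha$. ∎

### 4.10. Proof of Corollary 3.6

The selected copy has bandwidth $h\sim h_n$ and has read $n-o(n)$ observations. Put $a=\beta/(Lh)$. On the window,
$$W_\beta(\xi_0+hy)=\varepsilon w_a(y),\qquad w_a(y)=\operatorname{sign}(1+a\cdot y)\,\big(|1+a\cdot y|-|y|^2\big)_+ .$$
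These functions are continuous, and have a common compact support when $a$ is bounded. By the Lebesgue point assumption, the measures $h^{-d-1}\nu(\xi_0+h\,\cdot)$ converge vaguely to $\nu_0$ times Lebesgue measure, where $\nu_0=S_0f_X(x)\overline G(t|x)$. Hence the convex functions $a\mapsto\varepsilon^{-2}h^{-d-1}\int W_\beta^2d\nu$ converge pointwise, and so locally uniformly, to $\nu_0\int w_a^2$.

The limit is even and convex, so it is minimized at $0$. Its gradient vanishes at any other minimizer $a$. The inequality used in (4.10) then gives $\int(w_a-w_0)^2\le0$, which forces $a=0$. Therefore $\beta^*/h\to0$. In particular, $\beta^*$ is an interior minimizer and $\int W^*U\,d\nu=0$.

For $w_0(y)=(1-|y|^2)_+$ on $\mathbb R^{d+1}$, integration gives
$$\frac{\int y_ly_m\,w_0}{\int w_0}=\frac{\mathbb 1\{l=m\}}{d+5},\qquad \frac{\int w_0^2}{(\int w_0)^2}=\frac{2(d+3)}{(d+5)v_{d+1}}.$$
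Taylor's formula now yields $\Delta_h=h^2\nabla^2\lambda(\xi_0)/(2(d+5))+o(h^2)$. Also $nI_h\to c_0L^2\nu_0\int w_0^2$, so (3.5) applies. By Lemmas 4.2, 4.3 and 4.5,
$$nh^{d+1}\widehat\sigma_n^2\xrightarrow{\mathbb P}\frac{S_0^2\lambda_0}{\nu_0}\,\frac{\int w_0^2}{(\int w_0)^2}.$$
Since $S_0^2\lambda_0/\nu_0=f(t|x)/(f_X(x)\overline G(t|x))$, the corollary follows. ∎

## 5. Conclusion

When the kernel is updated by stochastic approximation, a recursive conditional density estimator no longer needs independent censoring, a smooth design or stored data. Suppose the hazard is smooth and positive at the point, censoring is noninformative, and individuals at risk keep appearing near $x$. Then asymptotic normality holds at a stopping time for every such stream. For i.i.d. data at admissible points, it also holds at deterministic sample sizes, and the soft version needs asymptotically no more observations than any procedure that knows the design and the censoring law.

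The exact optimality concerns the classes $\mathcal H_h(L,M)$, with $s$ and $L$ known. On a fixed Hölder ball we have proved optimality only up to a factor $\log^3(1/h)$. Removing this factor, and studying finite-sample behaviour, remain to be done.
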